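# Chain-Constrained Bases: The Exact Threshold for Bounded Cocircuit Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of choosing a basis of a matroid subject to upper bounds on a chain of cuts. For spanning trees, such bounds can be met up to a constant factor. That guarantee relies on connectivity, and it fails for partition matroids. We ask how much the chain structure is worth on its own.

If all cocircuits have at most $k\ge2$ elements, a simple rounding that ignores the chain turns each bound $b$ of a feasible instance into a load of at most $kb-1$. We show that this cannot be improved by a single unit. For all fixed $k$ and $b$ with $kb-1>b$, it is NP-hard to distinguish optimal load at most $b$ from optimal load $kb-1$, already for partition matroids. Assuming P ≠ NP, this determines the best constant approximation factor for every class of matroids closed under direct sums, and for machine minimization with $k$ starting times per job.

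We also consider instances in which at most $\rho\ge2$ edges are strictly nested. Assuming P ≠ NP, the best load that can be guaranteed efficiently lies between $b+\rho-1$ and $4b+\rho-1$. For laminar instances it equals $b+\rho-1$.

**Keywords:** network design, matroids, interval scheduling, hardness of approximation

## 1 Introduction

Spanning trees with upper bounds on a family of cuts are by now fairly well understood. Olver and Zenklusen [13] gave an algorithm that violates bounds on a chain of cuts by a factor of at most 9. Nägele and Zenklusen [11] reduced the factor to $1+\epsilon$ in quasi-polynomial time. Klein and Olver [10] obtained a constant factor for laminar families, and Blauth and Zenklusen [4] did so with no loss in cost. A recent preprint [14] gives a constant factor for all cuts at once.

These results exploit the fact that the edges being counted have to connect the graph. Suppose instead that a forest has already been built, and that the bounds apply only to the edges added to it. The problem then contains the *chain-constrained partition problem* of [13], in which the edges are divided into parts and one edge must be picked from each. Olver and Zenklusen show that with parts of size $k$, the natural LP relaxation of this problem has integrality gap $k$.

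A factor of $k$ is easy to achieve, even for arbitrary packing constraints. It is natural to hope that a chain allows more. The gap instances of [13] can be solved by dynamic programming, and for spanning trees dynamic programming does overcome the integrality gap [11]. Moreover, the NP-hardness proof in [13] ties copies of a column together by constraints that lose their force once any violation is allowed.

The goal of this paper is to decide whether, for a given part size, chain constraints are any easier than arbitrary packing constraints. As far as we know, this question has not been considered. We show that the two have exactly the same threshold.

### 1.1 Our results

The cuts of a chain that an edge crosses are consecutive, so we use the following formulation. In the *chain-constrained basis problem* we are given a matroid $M$ on a ground set $E$ by an independence oracle, a possibly empty interval $I_e\subseteq[\ell]$ for each $e\in E$, and bounds $b_1,\dots,b_\ell\in\mathbb Z_{>0}$. The *load* of $T\subseteq E$ at position $i$ is $|\{e\in T: i\in I_e\}|$.

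An instance is *feasible* if some basis has load at most $b_i$ at every $i$. An *$\alpha$-approximation* is an efficient algorithm that, on feasible instances, returns a basis with loads at most $\alpha b_i$. An instance is *laminar* if any two of its intervals are nested or disjoint.

Recall that a cocircuit is a minimal set meeting every basis. In the partition problem the cocircuits are the parts, and we call a basis a *selection*. The following upper bound is straightforward.

**Theorem 1.1.** *Let $k\ge2$, and suppose that all cocircuits of $M$ have at most $k$ elements. One can efficiently either conclude that the instance is infeasible, or find a basis with load at most $kb_i-1$ at every position $i$.*

For $k=2$ and unit bounds this solves the problem exactly. Our main result is that it is optimal for every other part size and uniform bound.

**Theorem 1.2.** *Fix integers $k\ge2$ and $b\ge1$ with $(k,b)\ne(2,1)$. For the chain-constrained partition problem with parts of size $k$, it is NP-hard to distinguish between the following cases:*

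- *some selection has load at most $b$ everywhere;*
- *every selection has load at least $kb-1$ somewhere.*

*This holds even for laminar instances in which each position lies in at most $kb-1$ intervals.*

On these instances an arbitrary selection has load at most $kb-1$, so it is hard to beat even that. The theorem has the following consequences.

**Corollary 1.3.** *Assume P ≠ NP and fix $k\ge2$. Each of the following problems has a $k$-approximation, and has no $(k-\epsilon)$-approximation for any $\epsilon>0$.*

*(a) The chain-constrained basis problem over any class of matroids that is closed under direct sums and whose largest cocircuit has $k$ elements.*

*(b) Completing a given forest $F$ to a spanning tree of $G$, with chain constraints on the added edges only, when every minimal cut of $G/F$ has at most $k$ edges.*

*(c) Scheduling jobs nonpreemptively on as few identical machines as possible, when each job has a processing time and at most $k$ allowed starting times.*

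*A class of matroids that is closed under direct sums and has unbounded cocircuits admits no constant-factor approximation.*

There is a second parameter for which the chain does help. The algorithm of [13] works by eliminating *rainbows*, which are pairs of edges with strictly nested intervals. Define the *rainbow number* of an instance as the largest length of a sequence of elements with $\emptyset\ne I_{e_1}\subsetneq I_{e_2}\subsetneq\cdots$. For a fixed bound, each level of nesting turns out to cost one unit of load, up to an additive constant in total.

**Theorem 1.4.** *Consider instances with rainbow number at most $\rho$, where $\rho\ge1$.*

*(a) For any matroid, one can efficiently either conclude that the instance is infeasible, or find a basis with loads at most $4b_i+\rho-1$. The same holds with $b_i+2\rho-1$, and for laminar instances with $b_i+\rho-1$.*

*(b) For all fixed $\rho\ge2$ and $b\ge1$, it is NP-hard to distinguish optimal load at most $b$ from optimal load at least $b+\rho-1$, even for laminar instances of the partition problem.*

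### 1.2 Scheduling and promise satisfiability

With uniform bounds, the partition problem is known in scheduling as discrete machine minimization [6]. Nakajima and Hakimi [12] proved NP-hardness for a bounded number of starting times, and Keil [9] showed that the case of one machine and two starting times is polynomial.

The closest earlier hardness result is due to Chuzhoy and Naor [7]. Using layers of nested intervals, they proved a lower bound of $\Omega(\log\log n)$ unless NP ⊆ DTIME$(n^{O(\log\log\log n)})$. Thus the absence of a constant factor for unbounded parts goes back to them. Their jobs have intervals for all answers in a repeated two-prover game, and their result does not determine the threshold for a given part size.

For *arbitrary* packing constraints, the threshold $kb-1$ is known in another language. For $k=2$ it is the $(2+\epsilon)$-SAT theorem of Austrin, Guruswami and Håstad [3]. For general $k$ it is the SetSAT theorem of Brandts, Wrochna and Živný [5]. Theorem 1.1 is the matroid version of the plurality rounding used there, and Theorem 3.1 below is a gap version of their hardness result. The main new step is Theorem 3.2, which converts such gap instances into chain-constrained instances without changing the part size or either of the two loads.

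## 2 The algorithms

Let $P(M)$ be the base polytope of $M$, and let

$$Q=\Big\{x\in P(M)\ :\ \sum_{e:\,i\in I_e}x_e\le b_i\quad\forall i\in[\ell]\Big\}.$$

Linear functions can be optimized over $Q$ efficiently [16]. If $Q$ is empty the instance is infeasible, so we assume that it is not.

### 2.1 Small cocircuits (proof of Theorem 1.1)

We first find a point of $Q$ with no coordinate equal to $1/k$. For each $e$, minimize and maximize $x_e$ over $Q$. If both optima equal $1/k$, then $Q$ has no integral point and the instance is infeasible. Otherwise we obtain $x^e\in Q$ with $x^e_e\ne1/k$.

Start with any $x\in Q$ and treat the elements in turn. When treating $e$, consider the points $(1-\lambda)x+\lambda x^e$ for $\lambda\in\{0,1/|E|,\dots,1\}$. The coordinate of $e$, and that of each element treated earlier, is an affine function of $\lambda$ that is not identically $1/k$. Each therefore equals $1/k$ for at most one $\lambda$. One of the $|E|+1$ points avoids all these values, and we replace $x$ by it.

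Now let $H=\{e:x_e>1/k\}$. Every cocircuit $D$ has $x(D)\ge1$ and $|D|\le k$, and so meets $H$. Thus $E\setminus H$ contains no cocircuit, which means that $H$ contains a basis. Its load at $i$ is strictly less than $kb_i$. ∎

### 2.2 Small rainbows (proof of Theorem 1.4(a))

We use the following consequence of the integrality of the matroid intersection polytope [16], applied to $M$ and a partition matroid.

**Lemma 2.1.** *Given $x\in P(M)$ and disjoint sets $B_1,\dots,B_s\subseteq E$, one can efficiently find a basis $T\subseteq\operatorname{supp}(x)$ with $|T\cap B_j|\le\lceil x(B_j)\rceil$ for all $j$.*

Fix $x\in Q$ and delete the elements of weight zero. If the instance is laminar, apply the lemma to the classes of elements with identical intervals. At most $\rho$ classes contribute to position $i$, so the load there is less than $b_i+\rho$.

In general, divide the elements with nonempty intervals into $\rho$ *levels*, according to their height in the strict containment order. No level contains a rainbow. If we sort a level by left endpoints, its right endpoints are therefore sorted as well, and the elements containing a given position are consecutive.

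As in [13], cut each sorted level into consecutive *cells* of weight $\gamma$, the last one possibly lighter. An element that straddles a boundary is split into parallel copies that share its weight. This keeps $x$ in the base polytope. Let $y$ be the weight that a level contributes to position $i$. The contributing elements lie in at most $\lceil y/\gamma\rceil+1$ consecutive cells, and there are none if $y=0$.

Take $\gamma=1$ and apply Lemma 2.1 to the cells. Each level then contributes less than $y+2$, so the total load is less than $b_i+2\rho$.

For the remaining bound take $\gamma=1/4$. We find a basis with at most one element in any two consecutive cells. We do so in two steps, in the manner of Alon's argument for the strong chromatic number [1].

1. Apply Lemma 2.1 to $M\oplus M$ and the point $(x,x)$. Each set consists of both copies of cells $2j-1$ and $2j$ of a level, and has weight at most 1. This gives bases $T_1,T_2$ of $M$ that together, counted with multiplicity, have at most one element in each such pair of cells.
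2. The point $x'=(\chi^{T_1}+\chi^{T_2})/2$ has weight at most $1/2$ in each cell. Apply Lemma 2.1 to $x'$, with each set consisting of cells $2j$ and $2j+1$ of a level.

The resulting basis lies in $T_1\cup T_2$, so it respects both pairings. A level with $y>0$ now contributes at most

$$\Big\lceil \frac{\lceil 4y\rceil+1}{2}\Big\rceil\le\lceil4y\rceil<4y+1 .$$

Summing over the levels, the load is less than $4b_i+\rho$. Since loads are integers, all three bounds follow. ∎

## 3 Hardness

In this section we prove Theorem 1.2 and derive its consequences.

### 3.1 Packing systems and tree instances

A *$(k,q)$-packing system* consists of a set $A$, divided into parts of size $k$, and a nonempty family $\mathcal C$ of *tests*. A test is a sequence $C=(C[1],\dots,C[q])$ of elements of $A$, with repetitions allowed. We call the system

- *$b$-feasible* if some selection of one element per part contains at most $b$ entries of each test, counted with multiplicity;
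- *$\epsilon$-blocked* if every set $Z\subseteq A$ that contains an entry of each test includes at least $\epsilon|\mathcal C|$ entire parts.

**Theorem 3.1.** *Fix $k\ge2$ and $b\ge1$ with $q:=kb-1>b$. There is an $\epsilon>0$ such that it is NP-hard to distinguish $b$-feasible from $\epsilon$-blocked $(k,q)$-packing systems.*

A *tree instance* is a rooted tree whose non-root nodes are divided into parts. Number the leaves in depth-first order, and let $I_v$ be the set of leaves in the subtree of $v$. This is a laminar instance of the partition problem. The load at a leaf is the number of selected nodes on its path to the root.

**Theorem 3.2.** *Fix $k$, $q$ and $\epsilon>0$. Given a $(k,q)$-packing system, one can efficiently construct a tree instance of depth at most $q$, with parts of size $k$, such that:*

*(i) if the system is $b$-feasible, some selection has load at most $b$ everywhere;*

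*(ii) if the system is $\epsilon$-blocked, every selection has load $q$ at some leaf.*

Together these theorems give Theorem 1.2. We prove the second one first.

### 3.2 Unfolding a packing system (proof of Theorem 3.2)

An element of $A$ may occur in many unrelated tests, whereas a node of a tree has only one sequence of ancestors. Elements must therefore be copied. We make no attempt to force the copies to agree. Instead we create a copy of each part for every way of attaching its elements to the tree built so far, and repeat this a constant number of times.

**Construction.** Each non-root node carries a *symbol* from $A$. The *word* of a node is the sequence of symbols on the path from the root to that node. We begin with the root alone, whose word is empty, and perform $\tau=\lceil q/\epsilon\rceil$ stages.

In stage $t$ we go through every part $\{a_1,\dots,a_k\}$ of $A$, and every tuple $(v_1,\dots,v_k)$ of nodes present after stage $t-1$. The nodes need not be distinct. Suppose that for each $j$, the word of $v_j$ followed by $a_j$ is a prefix of some test. Then we give each $v_j$ a new child with symbol $a_j$, and these $k$ new nodes form a part of the tree instance.

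Every word is a prefix of a test, so the depth is at most $q$. The number $n_t$ of nodes after stage $t$ satisfies $n_t\le n_{t-1}+|A|\,n_{t-1}^k$. As $k$ and $\tau$ are constants, the construction takes polynomial time.

**Proof of (i).** Take a selection witnessing $b$-feasibility, and select every node whose symbol belongs to it. This picks exactly one node from each part. The word of a leaf is a prefix of a test, so its load is at most $b$.

**Proof of (ii).** Suppose that some selection has all loads below $q$. Call a node *full* if all non-root nodes on the path from the root to it, including the node itself, are selected. The root is full, and no node of depth $q$ is full.

For a test $C$, let $p_t(C)$ be the length of the longest prefix of $C$ that is the word of a full node present after stage $t$. This quantity is nondecreasing in $t$, and

$$0\le p_t(C)\le q-1. \tag{1}$$

Fix $0\le t<\tau$. Call $C[p_t(C)+1]$ the *next entry* of $C$, and let $Z$ be the set of next entries of all tests. Since the system is $\epsilon$-blocked, $Z$ includes at least $\epsilon|\mathcal C|$ parts.

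Let $\{a_1,\dots,a_k\}$ be one of them. For each $j$, choose a test $C_j$ whose next entry is $a_j$. Choose also a full node $v_j$, present after stage $t$, whose word is the prefix of $C_j$ of length $p_t(C_j)$. Stage $t+1$ creates a part for $\{a_1,\dots,a_k\}$ and the tuple $(v_1,\dots,v_k)$. One of its nodes is selected, say the child of $v_j$ with symbol $a_j$. That node is full, and so $p_{t+1}(C_j)>p_t(C_j)$.

Different parts yield different tests in this way, because a test has only one next entry. Hence

$$\sum_{C\in\mathcal C}p_{t+1}(C)\ \ge\ \sum_{C\in\mathcal C}p_t(C)+\epsilon|\mathcal C|.$$

After $\tau$ stages the sum is at least $q|\mathcal C|$, which contradicts (1). ∎

### 3.3 Hard packing systems (proof of Theorem 3.1)

We reduce from label cover. An instance consists of a bipartite graph with sides $U$ and $W$, and a map $\pi_{uw}:\Sigma\to\Sigma'$ for each edge $uw$. A labeling $\sigma$ assigns labels from $\Sigma$ to $U$ and from $\Sigma'$ to $W$. It satisfies $uw$ if $\pi_{uw}(\sigma_u)=\sigma_w$.

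We use the following standard consequence of the PCP theorem and parallel repetition [2, 8, 15]. For every $\delta>0$ there are finite sets $\Sigma,\Sigma'$ and a constant $\Delta$ such that it is NP-hard to distinguish instances where all edges can be satisfied from those where every labeling satisfies less than a $\delta$ fraction. The graph may be taken to be simple and regular on each side, with degrees between 1 and $\Delta$. We set $\delta=1/(2q^3)$.

The analysis rests on the next lemma, which is a form of the small "smug set" lemma of [5]. We include a proof.

**Lemma 3.3.** *Let $q=kb-1$, and let $\mathcal F\subseteq2^\Sigma$ be closed under taking supersets. Suppose that:*

*(i) every partition of $\Sigma$ into $k$ possibly empty classes has a class in $\mathcal F$;*

*(ii) among any $q$ members of $\mathcal F$, with repetitions allowed, some $b+1$ share a label.*

*Then $\mathcal F$ has a member with fewer than $q$ labels.*

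*Proof.* Suppose not. In particular $\emptyset\notin\mathcal F$. Given at most $k-1$ non-members, we can shrink them to disjoint non-members with the same union, and pad with empty sets. By (i), the complement of their union is then a member.

We construct inclusion-minimal members $X_1,\dots,X_q$ and distinct labels $z_j\in X_j$. Write

$$R_j=X_j\setminus\{z_j\},\qquad Y_j=\{z_1,\dots,z_{j-1}\}.$$

Then $R_j\notin\mathcal F$ by minimality, and $Y_j\notin\mathcal F$ because $|Y_j|<q$.

Divide the indices $1,\dots,q$ into $b$ consecutive batches. The last batch has $k-1$ indices and all others have $k$. At step $j$ we forbid the sets $R_i$ for the earlier indices $i$ in the same batch. If $j$ is in the last batch, we also forbid $Y_j$. At most $k-1$ non-members are forbidden, so there is a minimal member $X_j$ disjoint from all of them. Since $|X_j|\ge q>|Y_j|$, we can pick $z_j\in X_j\setminus Y_j$.

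Within a batch, the sets $R_i$ are disjoint. A label outside $\{z_1,\dots,z_q\}$ therefore lies in at most $b$ of the sets $X_i$.

Now consider $z_j$. It lies in $X_j$, and it lies in another $X_i$ only if it lies in $R_i$. This happens at most once in each of the first $b-1$ batches. It does not happen in the last batch. Indeed, if $i>j$ is in the last batch, then $X_i$ avoids $Y_i$, which contains $z_j$. If $i<j$ is in the last batch, then so is $j$, and $X_j$ avoids $R_i$.

Thus every label lies in at most $b$ of $X_1,\dots,X_q$, which contradicts (ii). ∎

**Construction.** For every $u\in U$ and every function $f:\Sigma\to[k]$, create a part $\{(u,f,j):j\in[k]\}$. We say that the element $a=(u,f,j)$ is *at* $u$, and we give it the label set $\Lambda(a)=f^{-1}(j)$. The tests are all sequences $(a_1,\dots,a_q)$ of the following two types.

1. The elements are at the same vertex, and every label lies in at most $b$ of $\Lambda(a_1),\dots,\Lambda(a_q)$.
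2. The elements are at neighbors $u_1,\dots,u_q$ of some $w\in W$, and the sets $\pi_{u_jw}(\Lambda(a_j))$ are pairwise disjoint.

There are $k^{|\Sigma|+1}$ elements at each vertex, and the degrees are bounded. Hence $|\mathcal C|\le K|U|$ for a constant $K$. Tests exist, since some elements have an empty label set. We set $\epsilon=1/(2K)$.

**Satisfiable instances.** Let $\sigma$ satisfy all edges. Select an element $a$ at $u$ if $\sigma_u\in\Lambda(a)$. This picks one element from each part. A test of type 1 has at most $b$ selected entries. In a test of type 2, a selected entry $a_j$ has $\sigma_w\in\pi_{u_jw}(\Lambda(a_j))$, so there is at most one. The system is therefore $b$-feasible.

**Instances of value less than $\delta$.** Let $Z$ contain an entry of each test. Call $u\in U$ *good* if no part at $u$ is included in $Z$. It suffices to show that fewer than half of the vertices in $U$ are good, for then $Z$ includes at least $|U|/2\ge\epsilon|\mathcal C|$ parts.

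For a good vertex $u$, let $\mathcal F_u$ consist of all supersets of the sets $\Lambda(a)$, where $a\notin Z$ is at $u$. This family satisfies condition (i) of Lemma 3.3 because $u$ is good. It also satisfies (ii): otherwise we could pass to subsets of the form $\Lambda(a)$ and obtain a test of type 1 with no entry in $Z$. By (ii), $\emptyset\notin\mathcal F_u$. The lemma thus gives an element $a_u\notin Z$ at $u$ with

$$1\le|\Lambda(a_u)|<q.$$

For each $w\in W$, take a maximal collection of good neighbors $u$ whose sets $\pi_{uw}(\Lambda(a_u))$ are pairwise disjoint. It has fewer than $q$ members, since otherwise some test of type 2 would have no entry in $Z$. Let $\Lambda_w$ be the union of these sets. Then $|\Lambda_w|<q^2$, and by maximality $\Lambda_w$ meets $\pi_{uw}(\Lambda(a_u))$ for every good neighbor $u$.

Choose independently a uniformly random label from $\Lambda(a_u)$ for each good $u$, and from $\Lambda_w$ for each $w$ with $\Lambda_w\neq\emptyset$. Label the other vertices arbitrarily. Every edge at a good vertex is satisfied with probability at least $q^{-3}$. If at least half of $U$ were good, then by regularity some labeling would satisfy at least a $1/(2q^3)=\delta$ fraction of the edges. This is a contradiction, so the system is $\epsilon$-blocked. ∎

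### 3.4 Consequences (proofs of Corollary 1.3 and Theorem 1.4(b))

The upper bounds in Corollary 1.3 follow from Theorem 1.1. In (b) we use the graphic matroid of $G/F$, whose cocircuits are its minimal cuts. In (c), the number of machines needed for a set of intervals equals its maximum load. We try the uniform bounds $b=1,2,\dots$ until the algorithm returns a selection.

For the lower bounds, choose $b\ge2$ with $b>1/\epsilon$, so that $kb-1>(k-\epsilon)b$. We show that the instances of Theorem 1.2 can be expressed in each of the three forms with the same optimal load.

**Classes of matroids.** Fix a matroid $N$ in the class with a cocircuit $D$ of size $k$. Take one copy of $N$ for each part, and form their direct sum. Give the elements of $D$ the intervals of that part, and give all other elements the empty interval. Every basis of $N$ meets $D$. By minimality of $D$, for each $e\in D$ some basis meets $D$ in $e$ alone. So the optimal load is unchanged. If the cocircuits in the class are unbounded, this works for arbitrarily large $k$.

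**Completing a forest.** We follow the first step of the reduction in [13, Section 3.1]. Create layers $V_0,\dots,V_\ell$ with a vertex $r_i\in V_i$ in each, and let $S_i=V_0\cup\dots\cup V_{i-1}$ for $i\in[\ell]$. For each element $e$ with $I_e=\{i,\dots,j\}$, add a vertex $z_e$ to $V_j$ and an edge $r_{i-1}z_e$. This edge crosses exactly the cuts $S_i,\dots,S_j$.

Add to the graph a forest $F$ consisting of the path $r_0\cdots r_\ell$ and, for each part, a path through its vertices $z_e$. Then $G/F$ is a star in which each edge has $k$ parallel copies. Its minimal cuts are the parts, and its spanning trees are the selections.

**Starting times.** We need all intervals of a part to have the same length. Let $n$ be the number of nodes of the tree in Section 3.2. Give the root the time interval $[0,n^\tau)$, and give each node created in stage $t$ a half-open interval of length $n^{\tau-t}$.

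A node has fewer than $n$ children, all created in later stages than itself. Their intervals can therefore be placed disjointly inside its own. Two intervals then meet exactly when one node is an ancestor of the other, so maximum loads are unchanged. The nodes of a part are created in the same stage, and so they describe one job with $k$ starting times. This proves Corollary 1.3. ∎

**Rainbows.** Apply Theorems 3.1 and 3.2 with part size $\rho+1$ and bound 1. This gives tree instances of depth at most $\rho$ for which it is NP-hard to distinguish load at most 1 from load $\rho$. For each child $v$ of the root, add $b-1$ singleton parts with interval $I_v$. These raise every load by exactly $b-1$. They introduce no new interval, so the instance stays laminar with rainbow number at most $\rho$. This proves Theorem 1.4(b). ∎

## 4 Conclusions

Three questions remain. The first is the exact threshold in terms of the rainbow number for instances that are not laminar. For unit bounds and $\rho\ge2$, Theorem 1.4 places it between $\rho$ and $\rho+3$, assuming P ≠ NP.

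The second concerns costs. The rounding in Theorem 1.1 ignores them, and we do not know the exact load needed if the basis must cost no more than the cheapest feasible one.

Finally, the degree of the polynomial in our reduction grows very quickly with $k$ and $b$. It would be interesting to know how fast these parameters can grow with the size of the instance before a guarantee below $kb-1$ becomes possible.
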